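# Staircase Message Approximation: An Edge-Local Bound for Finite-Alphabet Detection on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized detection, $n$ sensors pass finite-alphabet messages up a tree, and the root decides between two hypotheses. Kanoria and Montanari (2011) proved that on regular trees the error is subexponential in $n$ for binary messages, and for larger alphabets when all vertices share one irreducible rule. The case of arbitrary rules over larger alphabets remained open. We settle it by a method resembling the direct message approximation of Herbrich et al. (2026). Each message is replaced by a planar staircase, and a master theorem bounds the area of the outgoing staircase at a single vertex. On the $k$-ary tree with $L$ symbols, the optimal error exponent grows per level by a factor between $k(1-1/L)$ and $k(1-1/L)+\sqrt{\min(k,L-1)}/L$. The optimal error is therefore $\exp(-n^{1-\Theta(1/(L\log k))})$. We also characterise the sequences of trees that admit exponential decay. The criterion does not depend on the alphabet, and no sequence of bounded degree satisfies it.

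## 1 Introduction

Trees are a basic architecture for combining evidence under communication constraints: each vertex compresses what it has received into one symbol and forwards it. A centralised test on $n$ independent signals errs with probability $e^{-\Theta(n)}$. A central question is how much of this exponent survives repeated compression.

Two extremes are classical. Trees of bounded height retain exponential decay (Tsitsiklis, 1988; Tay et al., 2008a, 2009), while long paths lose it (Tay et al., 2008b). Between them lie the regular trees of growing depth studied by Kanoria and Montanari (2011).

**Three gaps in the finite-alphabet theory.** To our knowledge, the following questions have been open.

1. **Arbitrary rules.** For three or more symbols, the impossibility result of Kanoria and Montanari assumes a common rule and an irreducibility condition. Can rules that vary across the tree restore exponential decay?
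2. **The value of a symbol.** Their scheme multiplies the error exponent by $k(1-1/L)$ per level. How close is this to optimal?
3. **Arbitrary architectures.** Which trees of unbounded height admit exponential decay?

**Our proposal.** Herbrich et al. (2026) approximate a message using only the inputs of the factor that sends it. They require exactness in the limit of concentrated inputs, where the sum-product update reduces to one evaluation of the factor. They then bound the error edge by edge, with no global condition on the graph.

A similar design suits detection, where the messages of a good scheme become concentrated under each hypothesis. Working edge by edge removes the need for a common rule or for irreducibility. Their Gaussian family and KL bound do not control exponentially rare errors; we use a different family and a new local inequality.

**Contributions.**

1. **Framework and master theorem (Section 2).** We assign a size to each message and bound the outgoing size by a norm of the incoming sizes, for every rule.
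2. **Product and quantiser factors (Section 3).** We show that convexification and quantisation each lose about a fraction $1/L$ of a staircase's area, and we bound how far the two losses can cancel.
3. **Detection on trees (Section 4).** We answer the first question negatively, determine the growth factor in the second to within $1/2$, and answer the third completely.

Section 5 discusses related work. The proofs are in Appendix A.

## 2 Staircase Message Approximation

**Notation.** The hypothesis $H\in\{0,1\}$ is uniform, and $P_h$ denotes probability given $H=h$. A network is a finite rooted tree $T$ in which $n\ge1$ vertices are *sensors*. Given $H$, the sensors observe independent signals with law $Q_H$. Logarithms are natural. We assume
$$Q_0\ne Q_1,\qquad D:=\max\{\mathrm{KL}(Q_0\|Q_1),\mathrm{KL}(Q_1\|Q_0)\}<\infty .$$
Then $\omega:=-\log\int\min(dQ_0,dQ_1)$ is finite.

Each vertex computes a symbol in $\{0,\dots,L-1\}$, where $L\ge2$. It may use its children's symbols, its own signal if it has one, and private randomness. The rules may differ at every vertex. The root's symbol is used to guess $H$, and we set
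$$E(T,L):=-\log\inf_{\text{rules}}\Pr(\text{guess}\ne H).$$

A *message* is any finite-valued function of signals and private randomness. Its two laws have the same support, to which we restrict it.

### 2.1 Definition and Consistency Condition

**Definition 2.1 (Staircase).** A *staircase* is a finite set $A\subset[0,\infty)^2$ that meets both axes. Its *profile* and *size* are
$$f_A(x):=\min\{b:(a,b)\in A,\ a\le x\},\qquad R(A):=\Big(\int_0^\infty f_A\Big)^{1/2}.$$
The staircase of a message $Y$ consists of the points $(\alpha(y),\beta(y))$, where
$$\alpha(y):=\log\frac{\max_{y'}P_0(y')}{P_0(y)},\qquad \beta(y):=\log\frac{\max_{y'}P_1(y')}{P_1(y)}.$$
We write $R(Y)$ for its size.

The region below $f_A$ consists of the points of the quadrant that dominate no point of $A$ coordinatewise.

**Consistency verification.** Let $Z=F(Y_1,\dots,Y_k)$, with conditionally independent $L$-valued inputs. The exact update is
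$$P_h(z)=\sum_{F(y)=z}\prod_iP_h(y_i).$$
Keeping only the largest term gives the direct approximation
$$\hat\alpha(z)=\min_{F(y)=z}\sum_i\alpha_i(y_i),\qquad \hat\beta(z)=\min_{F(y)=z}\sum_i\beta_i(y_i).\tag{1}$$
Each exact sum has at most $L^k$ terms, so $|\alpha-\hat\alpha|$ and $|\beta-\hat\beta|$ are at most $k\log L$. As the inputs approach point masses, their nonzero coordinates diverge while this error stays bounded. Thus (1) is exact to leading order in the concentrated limit.

### 2.2 Master Theorem and Consequences

For $x\in\mathbb R^k$ define
$$\|x\|_{[L]}:=\Big(1-\frac1L\Big)\sum_i|x_i|+\frac1L\max_{|I|\le L-1}\Big(\sum_{i\in I}x_i^2\Big)^{1/2}.$$
This is a norm. It is monotone on nonnegative vectors and is at most the $\ell^1$ norm.

**Theorem 2.2 (Master Theorem).** Let $Y_1,\dots,Y_k$, $k\ge0$, be messages, and let $G$ consist of $s$ raw signals and private randomness. Suppose these inputs use disjoint signals and randomness, with $m$ signals in total. If each $Y_i$ and $Z=F(Y_1,\dots,Y_k,G)$ take at most $L$ values, then
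$$R(Z)^2\le\big\|(R(Y_1),\dots,R(Y_k))\big\|_{[L]}^2+2L(mD+1)\big((k+1)\log L+s\omega\big).\tag{2}$$

**Interpretation.** Exponential decay requires sizes of order $m$. The norm in (2) loses a fixed fraction whenever comparable inputs are merged. At bounded degree, the last term adds only $O(\sqrt m)$ to the size. The bound holds whatever $F$ is and however $Z$ is used later.

The next lemma connects size to error probability.

**Lemma 2.3 (Size and Error).** Let $Z$ take at most $L$ values and depend on $m$ signals. The region below its profile lies in $[0,L(mD+1)]^2$. Every test based on $Z$ errs with probability at least $e^{-R(Z)}/(2L)$.

## 3 Staircases at Product and Quantiser Factors

Rule (1) has two stages. Multiplying probabilities adds staircases, and quantising replaces each group of points by its coordinatewise minimum.

Let $p_A$ be the greatest convex minorant of $f_A$, and put $N(A):=(\int p_A)^{1/2}$. The function $p_A$ is nonincreasing, piecewise linear and compactly supported, and its vertices belong to $A$.

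### 3.1 The Product Factor

**Factor definition.** The product factor maps staircases $A_1,\dots,A_k$ to their Minkowski sum $S=A_1+\dots+A_k$.

**Proposition 3.1 (Product Factor).**

(a) $N(S)\le\sum_iN(A_i)$.

(b) If a staircase $B$ has at most $L$ points and $f_B\le f_S$, then for some index set $I$ with $|I|\le L-1$,
$$\int(f_B-p_S)_+\le\sum_{i\in I}\big(R(A_i)^2-N(A_i)^2\big).$$

By part (b), an $L$-valued output can exploit the nonconvexity of at most $L-1$ inputs.

### 3.2 The Quantiser Factor

**Factor definition.** The quantiser factor maps $S$ to a staircase $B$ with at most $L$ points and $f_B\le f_S$.

**Proposition 3.2 (Quantiser Factor).** Let $B$ be a staircase with at most $L$ points.

(a) $N(B)^2\le(1-1/L)R(B)^2$.

(b) For every staircase $S$ and every $\theta\in(0,1]$,
$$R(B)^2\le\frac{L-1}{L-\theta}N(S)^2+\frac1\theta\int(f_B-p_S)_+.$$

### 3.3 Guarantee for the Composed Factors

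**Theorem 3.3 (Concentrated-Input Bound).** If $A_1,\dots,A_k,B$ are staircases with at most $L$ points each and $f_B\le f_{A_1+\dots+A_k}$, then
$$R(B)\le\big\|(R(A_1),\dots,R(A_k))\big\|_{[L]}.$$

Equality holds for $L=2$ when $k$ is odd and identical inputs are combined by majority.

## 4 Application: Decentralized Detection on Trees

Constants below may depend on $Q_0$, $Q_1$, $L$ and, where it appears, $k$. They do not depend on the size of the tree or on the rules.

### 4.1 Regular Trees

**Theorem 4.1 (Growth of the Error Exponent).** Let $k,L\ge2$, and let $T_t$ be the complete $k$-ary tree of depth $t$. Suppose every leaf is a sensor; other vertices may be sensors too. There are $c,C>0$ such that, for all $t$,
$$c\,\lambda_-^t\le E(T_t,L)\le C\,\lambda_+^t,$$
where
$$\lambda_-=k\Big(1-\frac1L\Big),\qquad\lambda_+=\lambda_-+\frac{\sqrt{\min(k,L-1)}}{L}<k.$$
In the lower bound, $\lambda_-$ may be replaced by $\lambda_-+1/L$ if $L$ divides $k-1$, and by $2^{1-1/L}$ if $k=2$.

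The upper bound is the main assertion. The rate $\lambda_-$ is due to Kanoria and Montanari, and for $L=2$ we recover their bound $\lambda_+=(k+1)/2$. Since $\lambda_+-\lambda_-\le1/2$, their scheme is nearly optimal among all rules. The last sentence of the theorem shows that the rate $\lambda_-$ can sometimes be exceeded.

The inequalities $\lambda_-/k\ge e^{-1.39/L}$ and $\lambda_+/k\le1-(1-k^{-1/2})/L\le e^{-0.29/L}$ give the following.

**Corollary 4.2 (The Value of a Symbol).** With $n=k^t$ sensors at the leaves,
$$c\,n^{1-1.39/(L\log k)}\le E(T_t,L)\le C\,n^{1-0.29/(L\log k)}.$$

### 4.2 Arbitrary Trees

Fix a set $\mathcal S$ of sensors and route each of their signals to the root. A vertex is a *junction* if routed signals reach it through at least two of its inputs. The inputs of a vertex are its own signal and the edges from its children.

Let $n_d(T)$ be the largest size of a set $\mathcal S$ for which every route contains at most $d$ junctions.

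**Theorem 4.3 (Arbitrary Architectures).** There are constants $c_d>0$, $C<\infty$ and $\gamma<1$ such that, for every tree $T$ with $n$ sensors and all integers $d\ge0$ and $J\ge1$,
$$c_d\,n_d(T)\le E(T,2)\le E(T,L)\le C\Big(\gamma^Jn+J\sqrt{n\,n_{5^J}(T)}\Big).\tag{3}$$

**Corollary 4.4 (Exponential Decay).** For any sequence of trees $T^{(n)}$ with $n$ sensors, the following are equivalent.

1. $\liminf E(T^{(n)},L)/n>0$ for some finite $L$.
2. $\liminf E(T^{(n)},2)/n>0$.
3. $\liminf n_d(T^{(n)})/n>0$ for some finite $d$.

Exponential decay is thus possible exactly when a positive fraction of the sensors can reach the root through boundedly many merges each. For bounded degree the loss is polynomial.

**Theorem 4.5 (Bounded Degree).** For all $k,L$ there is $\rho=\rho(k,L)<1$ such that $E(T,L)\le Cn^\rho$ for every tree with $n$ sensors and at most $k$ children per vertex.

## 5 Related Work

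**Direct message approximation.** With Herbrich et al. (2026) we share the direct construction, the consistency requirement, the treatment of products in logarithmic coordinates, and the aim of an edge-local bound. They study Gaussian inference and do not consider detection. We do not invoke their theorems.

**Detection on regular trees.** Kanoria and Montanari (2011) is the closest work. Zhang et al. (2012) obtain an exponent of order $\sqrt n$ for one-bit messages on balanced binary trees, and Zhang et al. (2013) analyse particular rules on wider trees and larger alphabets. Our construction sums and rounds, as Kanoria and Montanari do. It is initialised with the amplifier of Valiant (1984).

**Other architectures.** The first inequality in (3) is essentially the bounded-height phenomenon of Tay et al. (2009). The converse in Corollary 4.4 is new to our knowledge. Its proof uses the tree-splitting technique of Spira (1971) and Brent (1974). Jain et al. (2019) study finite alphabets in the different setting of noisy broadcasting.

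**Area inequalities.** For two symbols, staircase area is an analogue of the length–width product of Moore and Shannon (1956). Proposition 3.1(a) is the known Brunn–Minkowski inequality for coconvex sets (Khovanskii and Timorin, 2014). Proposition 3.1(b) is in the spirit of the Shapley–Folkman lemma. Proposition 3.2(a) is a planar refinement of the kind of inequality introduced by Lech (1960). We prove each in the form needed.

## 6 Discussion and Conclusions

**Summary.** One local inequality rules out exponential decay on all bounded-degree trees, for every finite alphabet and all rules. It gives the order of the loss on regular trees and identifies the architectures that avoid the loss.

**Limitations.** For $L\ge3$ we determine the growth factor only to within $\lambda_+-\lambda_-$. Theorems 4.3 and 4.5 pass through an alphabet of size $L^L$, so their constants are poor. Some assumption on the signals is necessary: if a signal can reveal $H$ with certainty under either hypothesis, three symbols give exponential decay on every tree.

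**Future directions.** It is natural to ask whether $k-(k-1)/L$ is the exact growth factor when $L$ divides $k-1$. The Neyman–Pearson problem, where only one error must be small, is not covered by our bounds.

## Appendix A: Proofs

Two elementary facts are used repeatedly.

- If $B$ has at most $L$ points, there are $0=x_0<\dots<x_r$ with $r\le L-1$ such that $f_B$ is a positive constant on each $[x_{j-1},x_j)$ and vanishes from $x_r$ on.
- Each $p_A$ is a finite nonnegative combination of *hinges* $x\mapsto(t-x)_+$, with $t$ in the support of $p_A$. A hinge has integral $t^2/2$.

### A.1 Proof of Lemma 2.3 (Size and Error)

Let $z_1$ be a most likely symbol under $P_1$. Then $\beta(z_1)=0$ and $P_1(z_1)\ge1/L$. Data processing applied to the indicator of $z_1$ gives
$$mD\ge P_1(z_1)\log\frac1{P_0(z_1)}-\log2 .$$
Hence $\alpha(z_1)\le L(mD+1)$. Exchanging the hypotheses gives the corresponding point on the other axis, which proves the first claim.

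Choose $z$ minimising $\max(\alpha(z),\beta(z))$, and call the minimum $\mu$. No point of $[0,\mu)^2$ dominates a point of the staircase, so $\mu\le R(Z)$. Both $P_0(z)$ and $P_1(z)$ are at least $e^{-\mu}/L$. The Bayes error equals $\frac12\sum_{z'}\min(P_0(z'),P_1(z'))$, and the second claim follows. ∎

### A.2 Proof of Proposition 3.1 (Product Factor)

Write $f_i,p_i,N_i$ for the quantities attached to $A_i$. A staircase with $N_i=0$ contains the origin and does not affect $f_S$, so we discard it. The epigraph of $p_A$ is $\operatorname{conv}(A)+[0,\infty)^2$. Convex hulls commute with Minkowski sums, so the epigraph of $p_S$ is the sum of the epigraphs of the $p_i$.

*(a)* Put $w_i=N_i/\sum_jN_j$. Then $p_S(x)\le\sum_ip_i(w_ix)$. Integrating gives
$$N(S)^2\le\sum_iN_i^2/w_i=\Big(\sum_iN_i\Big)^2.$$

*(b)* The graph of $p_S$ starts at $(0,\sum_ip_i(0))$ and runs through the nonhorizontal edges of all the $p_i$, steepest first. Break ties arbitrarily and keep these edges distinct.

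While an edge of $p_i$ is traversed, the other summands stay at vertices. Their sum $(a,b)$ belongs to $\sum_{j\ne i}A_j$. On the corresponding interval of abscissas,
$$p_S(x)=b+p_i(x-a),\qquad f_S(x)\le b+f_i(x-a).\tag{4}$$
At the endpoints of the interval, $f_S=p_S$.

Consider a step $[x_{j-1},x_j)$ of $f_B$. Since $f_B\le f_S$, there is an edge interval $[u,u']$ with $u<x_j\le u'$. If $x$ lies in the step and $x<u$, then $u$ lies in the step too, and
$$f_B(x)=f_B(u)\le f_S(u)=p_S(u)\le p_S(x).$$
Therefore $(f_B-p_S)_+$ is supported on at most $L-1$ edge intervals.

Let $I$ index the inputs that own these edges. On each such interval, (4) bounds $(f_B-p_S)_+$ by a translate of $f_i-p_i$. Distinct edges of one input correspond to intervals with disjoint interiors in its own domain. The total integral is thus at most $\sum_{i\in I}\int(f_i-p_i)$. ∎

### A.3 Proof of Proposition 3.2 (Quantiser Factor)

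*(a)* We have $R(B)^2\ge\sum_j(x_j-x_{j-1})p_B(x_{j-1})$. The right side is linear in $p_B$, so consider a hinge with $t\le x_r$. Let $\ell_j$ be the length of $[x_{j-1},x_j]\cap[0,t]$. Then $\sum_j\ell_j=t$, and
$$\sum_j(x_j-x_{j-1})(t-x_{j-1})_+\ge\frac{t^2}2+\frac12\sum_j\ell_j^2\ge\frac{L}{L-1}\cdot\frac{t^2}2.$$
Summing over hinges gives $R(B)^2\ge\frac L{L-1}N(B)^2$.

*(b)* The case $\theta=1$ is immediate, so let $\theta<1$. Let $U$ consist of the rightmost fraction $\theta$ of each step of $f_B$. Then
$$\theta R(B)^2=\int_Uf_B\le\int(f_B-p_S)_++\int_Up_S.$$
By linearity, it suffices to show that for every $t>0$,
$$\int_U(t-x)_+\,dx\le\theta\,\frac{L-1}{L-\theta}\cdot\frac{t^2}2.\tag{5}$$

Replace each $x_j$ by $\min(x_j,t)$. This does not decrease the left side. Indeed, a step $[a,a+\ell)$ with $a<t<a+\ell$ contributes $\frac12(t-a-(1-\theta)\ell)_+^2$, which is nonincreasing in $\ell$.

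Let $\ell_1,\dots,\ell_r$ be the new step lengths, and put $\ell_0=t-\sum_{j\ge1}\ell_j$. Direct integration gives
$$\int_U(t-x)_+\,dx=\frac\theta2\Big[t^2-\ell_0^2-(1-\theta)\sum_{j\ge1}\ell_j^2\Big].$$
By Cauchy–Schwarz,
$$t^2\le\Big(1+\frac{L-1}{1-\theta}\Big)\Big(\ell_0^2+(1-\theta)\sum_{j\ge1}\ell_j^2\Big).$$
The subtracted terms therefore total at least $t^2(1-\theta)/(L-\theta)$, which proves (5). ∎

### A.4 Proof of Theorem 3.3 (Concentrated-Input Bound)

Write $R_i=R(A_i)$, $N_i=N(A_i)$ and $q=1-1/L$. Discard inputs with $R_i=0$. If none remain, then $R(B)=0$.

Otherwise take $I$ from Proposition 3.1(b), adding one index if it is empty. Put
$$\sigma=\sum_iR_i,\qquad\tau=\Big(\sum_{i\in I}R_i^2\Big)^{1/2},\qquad\varepsilon=\frac\tau\sigma\in(0,1],\qquad\kappa=q+\frac\varepsilon L.$$
Choose $\theta=\varepsilon/\kappa\in(0,1]$. Then $(L-1)/(L-\theta)=\kappa$. Propositions 3.1 and 3.2(b) give
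$$R(B)^2\le\kappa\Big[\Big(\sum_iN_i\Big)^2+\frac\sigma\tau\Big(\tau^2-\sum_{i\in I}N_i^2\Big)\Big].$$
Cauchy–Schwarz gives $(\sum_iN_i)^2\le\sigma\sum_iN_i^2/R_i$. Hence
$$R(B)^2\le\kappa\sigma\Big[\tau+\sum_iN_i^2\Big(\frac1{R_i}-\frac{\mathbf 1_{i\in I}}\tau\Big)\Big].$$

Each coefficient of $N_i^2$ is nonnegative, because $R_i\le\tau$ for $i\in I$. By Proposition 3.2(a), $N_i^2\le qR_i^2$. The bracket is therefore at most $\tau+q(\sigma-\tau)=q\sigma+\tau/L$. Also $\kappa\sigma=q\sigma+\tau/L$. Thus $R(B)\le q\sigma+\tau/L$, which is at most the stated norm. ∎

### A.5 Proof of Theorem 2.2 (Master Theorem)

Let $S$ be the sum of the input staircases, with $S=\{(0,0)\}$ if $k=0$. Put $\delta=(k+1)\log L+s\omega$.

The two laws of $G$ dominate a common measure of mass at least $e^{-s\omega}$. Fix a configuration $y=(y_1,\dots,y_k)$, and let $(a,b)\in S$ be its point. For some symbol $z$, the event $\{F(y,G)=z\}$ has common measure at least $e^{-s\omega}/L$. Moreover $P_0(y_i)\ge e^{-\alpha_i(y_i)}/L$, and similarly under $P_1$. Independence gives
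$$P_0(z)\ge e^{-a-\delta},\qquad P_1(z)\ge e^{-b-\delta}.$$
So $\alpha(z)\le a+\delta$ and $\beta(z)\le b+\delta$.

It follows that the staircase
$$B=\big\{\big((\alpha(z)-\delta)_+,(\beta(z)-\delta)_+\big)\big\}_z$$
has at most $L$ points and satisfies $f_B\le f_S$. Theorem 3.3 bounds $R(B)$ by the norm in (2).

Take a point below the profile of $Z$ with both coordinates at least $\delta$. Subtracting $(\delta,\delta)$ gives a point below $f_B$. The remaining points lie in two strips of width $\delta$, each of length at most $L(mD+1)$ by Lemma 2.3. Hence $R(Z)^2\le R(B)^2+2\delta L(mD+1)$. ∎

### A.6 Proof of Theorem 4.1 (Growth of the Error Exponent)

*Upper bound.* Fix any rules, and let $r_j$ be the largest size of a message at height $j$. Such a message depends on at most $2k^j$ signals. The all-ones vector in $\mathbb R^k$ has $\|\cdot\|_{[L]}$-norm $\lambda_+$. Theorem 2.2 therefore gives
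$$r_0^2\le C_0,\qquad r_j^2\le\lambda_+^2r_{j-1}^2+C_0k^j.$$
Since $\lambda_+\ge k-(k-1)/L\ge(k+1)/2>\sqrt k$,
$$r_t^2\le C_0\lambda_+^{2t}\sum_{j\ge0}(k/\lambda_+^2)^j=O(\lambda_+^{2t}).$$
Lemma 2.3 completes the upper bound.

*Lower bound, Step 1: Initialisation.* Let $p_*=(\sqrt5-1)/2$. Since $Q_0\ne Q_1$, a leaf can send a randomised bit whose probability of being $1$ is below $p_*$ under $P_0$ and above $p_*$ under $P_1$.

An OR of two ANDs, using two children per vertex, maps this probability $p$ to $\psi(p)=2p^2-p^4$. We have $\psi(p)-p=p(1-p)(p^2+p-1)$, so iteration drives the two probabilities to $0$ and $1$. A bounded number of levels thus makes both errors smaller than any prescribed constant.

*Step 2: Summing and rounding.* For $u\ge0$ and $r\in\frac12\mathbb Z\cap(0,L-1]$, say that a message has *type* $(u,r)$ if
$$P_0(j)\le e^{-uj},\qquad P_1(j)\le e^{-u(r-j)}\qquad(0\le j\le L-1).$$
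Relabelling the bit of Step 1 as $0$ or $L-1$ gives type $(u_0,L-1)$, with $u_0$ as large as we wish.

Suppose the $k$ children have type $(u,r)$, and let $\Sigma$ be the sum of their symbols. For a real $g\ge1$, send $j'=\min(\lfloor\Sigma/g\rfloor,L-1)$. Let $u'=gu-2k\log L$, assumed nonnegative. We claim that the output has type $(u',r')$ for every $r'\in\frac12\mathbb Z\cap(0,L-1]$ with
$$g(r'+1)\le kr+\mathbf 1_{g\in\mathbb Z}.\tag{6}$$

There are at most $L^k$ input configurations. For $j'\ge1$ we have $\Sigma\ge gj'$, so $P_0(j')\le L^ke^{-ugj'}\le e^{-u'j'}$.

For $j'<r'$ we have $\Sigma\le g(j'+1)-\mathbf 1_{g\in\mathbb Z}$, so (6) gives $kr-\Sigma\ge g(r'-j')$. Since $r'-j'\ge\frac12$,
$$P_1(j')\le L^ke^{-ug(r'-j')}\le e^{-u'(r'-j')}.$$
The remaining inequalities are trivial, and the claim follows.

*Step 3: Choice of $g$.* With $r=r'=L-1$, condition (6) permits $g=\lambda_-$. It permits the integer $g=\lambda_-+1/L$ when $L$ divides $k-1$. If $g>1$ and $u_0$ is large, then $u$ grows at least as a constant times $g^t$. If $g=1$, the asserted bound follows from $E\ge\log2$.

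For $k=2$, use a cycle of $L$ levels. The first $L-1$ levels use $g=2$ and $r'=r-\frac12$, taking $r$ from $L-1$ to $(L-1)/2$. The last uses $g=1$ and $r'=2r=L-1$. One cycle maps $u$ to $2^{L-1}u-O(1)$, so the growth factor per level is $2^{1-1/L}$.

Finally, guess $H=0$ exactly when the root's symbol is $0$. For type $(u,r)$, both errors are at most $Le^{-u/2}$. Small $t$ is covered by decreasing $c$. ∎

### A.7 Proofs of Theorems 4.3 and 4.5 and Corollary 4.4 (Arbitrary Trees)

*Step 1: The lower bound in (3).* Let $b(Y)=-\log\int\sqrt{dP_0\,dP_1}$ be the Bhattacharyya distance between the two laws of $Y$. It adds over conditionally independent observations. The total variation distance $\Delta$ between these laws satisfies the standard inequalities
$$1-\Delta\le e^{-b}\le\sqrt{1-\Delta^2}.$$
The maximum-likelihood bit computed from $Y$ has the same $\Delta$. Its Bhattacharyya distance is therefore at least
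$$\varphi(b):=-\tfrac12\log\big(1-(1-e^{-b})^2\big).$$
This function is positive and continuous for $b>0$, and $\varphi(b)/b\to\frac12$ as $b\to\infty$. Hence $\inf_{b\ge b_0}\varphi(b)/b>0$ for each $b_0>0$.

Take a set $\mathcal S$ attaining $n_d(T)$. Each of its sensors converts its signal to the maximum-likelihood bit, which has distance $c_0>0$. Each junction sends the maximum-likelihood bit of the routed bits it receives. Other vertices relay the routed bit, if there is one.

Put $c_{j+1}=c_j\min\{1,\inf_{b\ge c_j}\varphi(b)/b\}$. By induction, a bit that summarises $m$ sensors through at most $j$ junctions per route has distance at least $c_jm$. The root's error is at most $e^{-c_d|\mathcal S|}$. The middle inequality in (3) is trivial.

*Step 2: Pieces.* Fix any rules. Let $T[v]$ be the subtree rooted at $v$. A *piece* is a set $T[v]$, or a set $T[v]\setminus T[u]$ with $u$ a proper descendant of $v$. In the second case, $u$ is its *hole*.

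The message of $T[v]$ is the symbol sent by $v$. The message of $T[v]\setminus T[u]$ is the map from a hypothetical symbol at $u$ to the resulting symbol at $v$. Either message depends only on signals and randomness inside the piece, and takes at most $M=L^L$ values. Write $R(\Pi)$ for the size of the message of a piece $\Pi$, and $m_\Pi$ for its number of sensors.

*Step 3: Splitting.* Suppose $m_\Pi\ge1$. Let $w$ be the lowest vertex of $\Pi$ for which $T[w]\cap\Pi$ contains more than $m_\Pi/2$ sensors. Delete $w$. If $\Pi$ has a hole $u$, also delete the lowest common ancestor of $w$ and $u$.

The second deletion ensures that each remaining component has at most one hole, so each is a piece. Each has at most $m_\Pi/2$ sensors, by the choice of $w$.

Let $\Pi_1,\dots,\Pi_{k_\Pi}$ be the components that contain sensors. The message of $\Pi$ is a function of their messages, at most two raw signals, and private randomness. Theorem 2.2 and Lemma 2.3, with alphabet size $M$, give
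$$R(\Pi)\le\big\|(R(\Pi_i))_i\big\|_{[M]}+e_\Pi,\qquad e_\Pi:=C_1\sqrt{(k_\Pi+1)m_\Pi},\qquad R(\Pi)\le C_1m_\Pi.\tag{7}$$

*Step 4: Iteration.* Since $\sum_im_{\Pi_i}\le m_\Pi$ and $\sum_im_{\Pi_i}^2\le m_\Pi^2/2$,
$$\big\|(m_{\Pi_i})_i\big\|_{[M]}\le\gamma m_\Pi,\qquad\gamma:=1-\frac{1-2^{-1/2}}M.$$
Let $\mathcal P_0=\{T\}$, and let $\mathcal P_{j+1}$ consist of the sensor-containing pieces obtained by splitting those in $\mathcal P_j$. Apply (7) for $J$ rounds, using the triangle inequality and $\|\cdot\|_{[M]}\le\|\cdot\|_1$. This gives
$$R(T)\le C_1\gamma^Jn+\sum_{j<J}\sum_{\Pi\in\mathcal P_j}e_\Pi\le C_1\gamma^Jn+C_1\sum_{j<J}\sqrt{n\big(|\mathcal P_j|+|\mathcal P_{j+1}|\big)}.\tag{8}$$
The last inequality is Cauchy–Schwarz.

*Step 5: Counting pieces.* After $j$ rounds, the vertices are partitioned into *cells*: deleted vertices, members of $\mathcal P_j$, and sensor-free pieces. A split divides a path segment into at most two deleted vertices and three segments. Hence any path to the root meets at most $5^j$ cells.

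Choose one sensor from each member of $\mathcal P_j$. Routes enter a piece only at its chosen sensor or through its hole, so each cell contains at most one junction. Therefore $|\mathcal P_j|\le n_{5^j}(T)$. Substituting into (8) and applying Lemma 2.3 proves Theorem 4.3.

*Step 6: Corollary 4.4.* The lower bound in (3) shows that statement 3 implies statement 2, which implies statement 1. Conversely, suppose $E(T^{(n)},L)\ge\eta n$ for some $\eta>0$ and all large $n$. Choose $J$ with $C\gamma^J\le\eta/2$. Then (3) gives $n_{5^J}(T^{(n)})\ge(\eta/(2CJ))^2\,n$ for all large $n$, which is statement 3.

*Step 7: Theorem 4.5.* With at most $k$ children per vertex, $k_\Pi\le2k+1$. For $\rho\in[\frac12,1]$, concavity and the bound $m_{\Pi_i}\le m_\Pi/2$ give
$$\big\|(m_{\Pi_i}^\rho)_i\big\|_{[M]}\le\gamma_\rho\,m_\Pi^\rho,\qquad\gamma_\rho:=\Big(1-\frac1M\Big)(2k+1)^{1-\rho}+\frac{2^{1/2-\rho}}M.$$
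Since $\gamma_1=\gamma<1$, we may fix $\rho\in[\frac12,1)$ with $\gamma_\rho<1$. Choose $C_2$ with $(1-\gamma_\rho)C_2\ge C_1\sqrt{2k+2}$. Induction on $m_\Pi$ in (7) gives $R(\Pi)\le C_2m_\Pi^\rho$ for every piece containing a sensor. Apply this to $\Pi=T$ and use Lemma 2.3. ∎
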